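# ON THE LIMITS OF APPLICABILITY OF THE METHOD OF LEAST SQUARES TO NONLINEAR ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly monotone elliptic systems with growth of order $q\ge2$ and zero boundary values, in a smooth bounded domain of dimension $n\ge3$. Trial functions have bounded second derivatives. For $q=2$, every minimizing sequence of the $L^2$ residual converges to the solution. For each $q>2$ we construct the Euler system of a real analytic, uniformly convex integrand, with sufficiently many components, for which this fails: for a Baire-generic right-hand side, all minimizing sequences converge to one function, and it is not the solution. Six components suffice if $n=3$ and $q>9/4$. The $L^p$ residual, $1\le p<\infty$, can be made arbitrarily small for all systems of the class and all right-hand sides if and only if $p\le nq/((n-1)q-n+2)$. We also find the weakest power weight in the gradient that restores the convergence of least squares.

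**1.** Let an equation $Pu=f$ be posed in a Hilbert space $H$. The method of least squares replaces it by the minimization of $\|Pv-f\|_H$ over the domain $D_P$ of the operator. The linear theory is found in Mikhlin ⁽¹⁾. Langenbach ⁽²⁾ proved that minimizing sequences converge for nonlinear strongly monotone operators, provided that

$$\text{the range } R_P=P(D_P)\text{ is dense in } H. \tag{A}$$

For a single elliptic equation he derived (A) from the classical solvability theory of Ladyzhenskaya and Ural'tseva ⁽³⁾. That theory is not available for systems. Here we determine the orders of growth $q\ge2$ for which (A) always holds for systems, and describe what the method does when (A) fails.

In a bounded domain $\Omega\subset\mathbb R^n$, $n\ge3$, with smooth boundary, consider the problem

$$Pu\equiv-\operatorname{div}a(x,\nabla u)=f,\qquad u|_{\partial\Omega}=0, \tag{1.1}$$

where $u$ takes values in $\mathbb R^N$. Put $\mathbb M=\mathbb R^{N\times n}$ and $\langle Z\rangle=(1+|Z|^2)^{1/2}$. We assume that $a\in C^1(\bar\Omega\times\mathbb M;\mathbb M)$ and that, for some $q\ge2$ and $\nu,L>0$,

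$$a_Z(x,Z)W\cdot W\ge\nu\langle Z\rangle^{q-2}|W|^2,\qquad |a|+|a_x|+\langle Z\rangle|a_Z|\le L\langle Z\rangle^{q-1}. \tag{B}$$

Write $q'=q/(q-1)$, and let $\|\cdot\|_p$ be the norm of $L^p$. By the theory of monotone operators, (1.1) has a unique weak solution $u_f\in W_0^{1,q}$ for each $f\in W^{-1,q'}$, and

$$\|\nabla(v-w)\|_q^{q-1}\le C\|Pv-Pw\|_{W^{-1,q'}}\qquad\text{if } v,w\in W^{1,q},\ v-w\in W^{1,q}_0. \tag{1.2}$$

The Galerkin method converges to $u_f$ for every $f$, as does the Ritz method when $a$ has a potential.

We take for $D_P$ all functions of $W^{2,\infty}(\Omega)$ that vanish on $\partial\Omega$. For $l>n$ the operator $P$ is continuous from $W^{2,l}$ to $L^2$. Hence any system of coordinate functions complete in $D_P$ in such a norm produces a minimizing sequence, and we state the results for arbitrary minimizing sequences.

Residual minimization is now also used with neural networks as trial functions ⁽⁴⁾. Deviation from the true solution has been proved for elliptic equations with discontinuous coefficients ⁽⁵⁾ and for first-order conservation laws ⁽⁶⁾. Smooth uniformly convex variational problems can have singular solutions ⁽⁷⁻⁹⁾, but a singular solution for one right-hand side does not contradict (A). Indeed, for $q=2$ such singularities turn out to be harmless. For $q>2$ we have the following result.

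**Theorem 1.** *Let $n\ge3$ and $q>2$. There exist $N$ and a real analytic function $F$ on $\mathbb M$ such that $a(x,Z)=F'(Z)$ satisfies* (B) *and, in every $\Omega$:*

1) *$R_P$ is nowhere dense in $L^2$;*

2) *for an open dense set of $f\in L^2$, no sequence $v_k\in D_P$ with bounded $\|Pv_k-f\|_2$ converges to $u_f$, even in the sense of distributions;*

3) *for a dense $G_\delta$ set of $f\in L^2$, all minimizing sequences of $\|Pv-f\|_2$ converge in $W^{1,q}$ to one and the same function, which is different from $u_f$.*

*For $n=3$ and $q>9/4$ one can take $N=6$.*

Being open, the set in 2) contains smooth right-hand sides.

To locate the exact boundary of this phenomenon, consider the residuals

$$J(v)=\|\langle\nabla v\rangle^{-\theta}(Pv-f)\|_p,\qquad 0\le\theta\le\frac{q-2}{2},\quad 1\le p<\infty, \tag{1.3}$$

and define $p_0$ and $p_*$ by

$$p_0=\frac{q}{q-1-\theta},\qquad \frac n{p_*}=1+\frac{n-2}{p_0}. \tag{1.4}$$

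Then $q'\le p_0\le p_*\le2$. If $p\ge p_0$, Hölder's inequality and (1.2) give

$$\|\nabla(v-u_f)\|_q^{q-1}\le CJ(v)\bigl(1+\|\nabla u_f\|_q+\|\nabla(v-u_f)\|_q\bigr)^{\theta}. \tag{1.5}$$

Since $\theta<q-1$, a small residual then implies a small error.

**Theorem 2.** *Let $n\ge3$, $q\ge2$, and let $\theta,p$ be as in* (1.3).

a) *If $p\le p_*$, then $\inf_{D_P}J=0$ for every $N$, every $a$ satisfying* (B)*, and every $f\in L^p$. If also $p\ge p_0$, every minimizing sequence converges to $u_f$ in $W^{1,q}$.*

b) *If $p>p_*$, there exist $N$, a number $\alpha>0$, and a real analytic $F$ for which $a=F'$ satisfies* (B)*, with the following property. For every $\Omega$ there is a nonempty open set $\mathcal G\subset L^p$, dense when $p<n$, such that for each $f\in\mathcal G$ we have $\inf_{D_P}J>0$ and, with some $c_f>0$,*

$$J(v)\,\|\nabla(v-u_f)\|_q^{\alpha}\ge c_f\qquad\text{for all }v\in D_P. \tag{1.6}$$

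Thus, in case b), the residual tends to infinity as the trial function approaches the solution. For $\theta=0$ we have $p_*=nq/((n-1)q-n+2)$, which equals 2 only when $q=2$. For general $q$ we have $p_*=2$ exactly when $\theta=(q-2)/2$. Consequently the minimization of

$$\int_\Omega\langle\nabla v\rangle^{2-q}|Pv-f|^2\,dx$$

solves every problem (1.1), (B) with $f\in L^2$. No weight $\langle\nabla v\rangle^{-2\theta}$ with $0\le2\theta<q-2$ has this property.

We first deduce Theorem 1 and prove Theorem 2a). Theorem 2b) and the assertion about $N=6$ are proved in Sections 2 and 3.

**Proof of Theorem 1.** Apply Theorem 2b) with $p=2$, $\theta=0$. The open dense set $\mathcal G$ does not meet $R_P$, which gives 1). The embedding $L^2\subset W^{-1,q'}$ is compact, so by (1.2) a sequence with bounded residuals is precompact in $W^{1,q}$. Together with (1.6) this gives 2).

For 3) we use Stechkin's argument on nearest points ⁽¹⁰⁾. Put

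$$b(f)=\lim_{\eta\downarrow0}\operatorname{diam}\{g\in R_P:\ \|g-f\|_2<\operatorname{dist}(f,R_P)+\eta\}.$$

This function is upper semicontinuous. Given $f$ and $t,\eta\in(0,1)$, choose $g\in R_P$ with $\|g-f\|_2^2\le\operatorname{dist}(f,R_P)^2+\eta$, and let $f_t=f+t(g-f)$. For $h\in R_P$,

$$\|h-f_t\|_2^2-\|g-f_t\|_2^2=(1-t)\bigl(\|h-f\|_2^2-\|g-f\|_2^2\bigr)+t\|h-g\|_2^2\ge t\|h-g\|_2^2-\eta .$$

Hence $b(f_t)\le2\sqrt{\eta/t}$. The open sets $\{b<1/j\}$ are therefore dense, and $\mathcal G\cap\{b=0\}$ is a dense $G_\delta$.

For $f$ in this set and any minimizing sequence, $Pv_k$ converges in $L^2$ to an element $f^\sharp\ne f$ that does not depend on the sequence. By (1.2), $v_k\to u_{f^\sharp}\ne u_f$. ∎

**Proof of Theorem 2a).** The number $\inf J$ is a 1-Lipschitz function of $f\in L^p$, so we may take $f\in L^2$. Then $u=u_f$ belongs to $W^{2,2}(\Omega)$, and

$$\int_\Omega\langle\nabla u\rangle^{q-2}|\nabla^2u|^2\,dx<\infty. \tag{1.7}$$

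This is classical (cf. ⁽¹¹⁾), and we recall the reason. Flattening the boundary preserves (B). Let $\Delta_h$ be a difference quotient, in any direction in the interior and in a tangential direction at the boundary, and let $\chi$ be a cutoff. Testing with $\Delta_{-h}(\chi^2\Delta_hu)$ and using (B) and Young's inequality, we bound $\int\chi^2\langle\nabla u\rangle^{q-2}|\Delta_h\nabla u|^2$ by $C\int(\langle\nabla u\rangle^q+|f|^2)$. The system therefore holds almost everywhere. By (B) it can be solved for the second normal derivative, and (1.7) follows.

Let $\tau$ be the reflection along normals in a collar of $\partial\Omega$. Extend $u$ outside $\Omega$ by $u=-u\circ\tau$. The traces of $u$ and $\nabla u$ from the two sides agree, so $u\in W^{2,2}$ and (1.7) holds in a neighbourhood of $\bar\Omega$. With $V(Z)=\langle Z\rangle^{(q-2)/2}Z$, we have there $V(\nabla u)\in W^{1,2}$ and hence $\nabla u\in L^{qn/(n-2)}$.

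Let $u_\varepsilon$ be the mollification of $u$ with radius $\varepsilon$, and let $(\cdot)_B$ denote the mean over $B$. If $B$ is a ball with centre $x$ and radius between $\varepsilon$ and $C\varepsilon$, then

$$(\langle\nabla u\rangle)_B^{\,q-2}\,|\nabla^2u_\varepsilon(x)|^2\le C\bigl(|\nabla V(\nabla u)|^2\bigr)_B. \tag{1.8}$$

To see this, choose $Z$ with $V(Z)=(V(\nabla u))_B$ and put $t=(|\nabla u-Z|)_B$. The left side is at most $C\varepsilon^{-2}(\langle Z\rangle+t)^{q-2}t^2$, which is convex in $t$. Now apply Jensen's inequality, the elementary estimate

$$(\langle Z\rangle+|W-Z|)^{q-2}|W-Z|^2\le C|V(W)-V(Z)|^2,$$

and Poincaré's inequality.

Take a smooth $\chi$, compactly supported in the collar and equal to $1/2$ on $\partial\Omega$, and put

$$v_\varepsilon=u_\varepsilon-\chi\,(u_\varepsilon+u_\varepsilon\circ\tau).$$

Then $v_\varepsilon\in D_P$ and $v_\varepsilon\to u$ in $W^{2,2}(\Omega)$. In particular, $Pv_\varepsilon\to f$ in measure.

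Let $\ell\ge1$ be a local Lipschitz constant of $\tau$, and let $M(x)$ be the mean of $\langle\nabla u\rangle$ over $B_{\ell\varepsilon}(x)$. For $x\in\operatorname{supp}\chi$, both $u_\varepsilon(x)$ and $-u_\varepsilon(\tau x)$ are averages of $u$ over this ball with probability densities bounded by $C\varepsilon^{-n}$. By Poincaré's inequality they differ by at most $C\varepsilon M(x)$. Also $|\nabla u_\varepsilon(\tau x)|\le CM(x)$. Hence

$$\langle\nabla v_\varepsilon\rangle\le CM,\qquad |\nabla^2v_\varepsilon|\le C\bigl(M+|\nabla^2u_\varepsilon|+\mathbf 1_{\operatorname{supp}\chi}\,|\nabla^2u_\varepsilon|\circ\tau\bigr).$$

On $\operatorname{supp}\chi$, moreover, $M(x)$ is at most a constant times the mean of $\langle\nabla u\rangle$ over $B_{\ell^2\varepsilon}(\tau x)$. Apply (1.8) to this ball and to $B_{\ell\varepsilon}(x)$. By (B), the functions $\langle\nabla v_\varepsilon\rangle^{2-q}|Pv_\varepsilon-f|^2$ are then dominated by $C|f|^2$ plus ball averages, taken at $x$ and $\tau x$, of a fixed integrable function. They are therefore uniformly integrable, and tend to zero in $L^1$.

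Finally, $\langle\nabla v_\varepsilon\rangle$ is bounded in $L^{qn/(n-2)}$, and

$$\frac1{p_*}=\frac12+\Bigl(\frac{q-2}2-\theta\Bigr)\frac{n-2}{qn}.$$

Hölder's inequality gives $J(v_\varepsilon)\to0$. The last assertion of a) follows from (1.5). ∎

**2. A criterion for failure.** We now give conditions under which a point singularity cannot be removed by a small change of the right-hand side. The argument follows the blow-up scheme used by Allard and Almgren ⁽¹²⁾ for cones with integrable Jacobi fields. Persistent singularities of minimal submanifolds have recently been obtained in ⁽¹³˒¹⁴⁾.

Let $F_1$ be a function on $\mathbb M$, positively homogeneous of degree $q$, and smooth with positive definite Hessian away from the origin. The first condition is the existence of a singular solution.

**Condition (C).** The system $\operatorname{div}F_1'(\nabla U)=0$ has a weak solution $U$ in $\mathbb R^n$ that is positively homogeneous of degree $1-\beta$, where $0<\beta<(n-2)/q$. Away from the origin, $U$ is smooth and $\nabla U\ne0$.

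Put $A(x)=F_1''(\nabla U(x))$. Its eigenvalues are comparable to $|x|^{-\kappa}$, where $\kappa=(q-2)\beta$. Let

$$\mathcal H=\Bigl\{w\in W^{1,2}(B_1):\int_{B_1}|x|^{-\kappa}|\nabla w|^2<\infty\Bigr\},$$

$$\mathcal Z=\{c+\xi\cdot\nabla U+\lambda U:\ c\in\mathbb R^N,\ \xi\in\mathbb R^n,\ \lambda\in\mathbb R\}.$$

Since $q\beta+2<n$, we have $\mathcal Z\subset\mathcal H$. For $w\in\mathcal H$ define

$$E(r)=\min_{z\in\mathcal Z}\int_{B_r}A\nabla(w-z)\cdot\nabla(w-z)\,dx. \tag{2.1}$$

**Condition (D).** If $w\in\mathcal H$ and $\operatorname{div}A\nabla w=0$ in $B_1$, then $E(r)\le r^nE(1)$ for $0<r<1$.

Let $F$ be the convolution of $F_1$ with the standard Gaussian on $\mathbb M$. It is real analytic, and the eigenvalues of $F''(Z)$ are comparable to $\langle Z\rangle^{q-2}$. Thus $a=F'$ satisfies (B). Moreover,

$$|F'(Z)-F_1'(Z)|\le C\langle Z\rangle^{q-2}. \tag{2.2}$$

**Theorem 3.** *Let conditions* (C) *and* (D) *hold, let $\theta,p$ be as in* (1.3)*, and suppose that*

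$$\frac np<1+(q-1-\theta)\beta. \tag{2.3}$$

*Then $F$ has the property stated in Theorem* 2b).

Inequality (2.3) implies $p>p_*\ge p_0$. Fix $\beta'\in(0,\beta)$ such that

$$\sigma=1+(q-1-\theta)\beta'-n/p>0.$$

We use the notation

$$d(Z,W)=(|Z|+|W|)^{q-2}|Z-W|^2,\qquad \mathcal E(v)=\int_{B_1}d(\nabla v,\nabla U)\,dx,$$

$$v_{y,r,m}(x)=\frac{v(y+rx)}{mr}.$$

The quantity $d(Z,W)$ is at least $|Z-W|^q$. It is comparable to $|W|^{q-2}|Z-W|^2+|Z-W|^q$ and to $(F_1'(Z)-F_1'(W))\cdot(Z-W)$. In particular, (1.2) also holds for $a=F_1'$. As a function of $\nabla v\in L^q(B_1)$, $\mathcal E$ is Lipschitz on bounded sets.

**Lemma 1.** *There are $\rho\in(0,1/4)$ and $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $\operatorname{div}F_1'(\nabla v)=0$ in $B_1$, and $\mathcal E(v)\le\varepsilon$, then $\mathcal E(v_{y,\rho,m})\le\varepsilon/4$ for some $|y|\le1/2$ and $m\ge\rho^{-\beta'}$.*

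**Proof.** Fix $\rho$ and suppose that no $\varepsilon_0$ exists. Take counterexamples $v_j$ with $\varepsilon=t_j^2\to0$. The constants $C$ below depend neither on $\rho$ nor on this sequence.

Adding constants to $v_j$, we may assume that $w_j=(v_j-U)/t_j$ has mean zero. Since $\int|x|^{-\kappa}|\nabla w_j|^2\le C$, a subsequence converges weakly in $W^{1,2}$ and strongly in $L^2$ to some $w\in\mathcal H$ with $E(1)\le C$.

We have $\operatorname{div}A_j\nabla w_j=0$, where

$$A_j=\int_0^1F_1''\bigl((1-t)\nabla U+t\nabla v_j\bigr)\,dt.$$

As $\nabla v_j\to\nabla U$ in $L^q$, the matrices $A_j$ are uniformly integrable and tend to $A$ in measure. Thus $A_j^{1/2}\to A^{1/2}$ in $L^2$. The functions $A_j^{1/2}\nabla w_j$ are bounded in $L^2$, because $\mathcal E(v_j)\le t_j^2$. They converge to $A^{1/2}\nabla w$ as distributions, hence weakly in $L^2$. Multiplying once more by $A_j^{1/2}$, we obtain $\operatorname{div}A\nabla w=0$.

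Let $\Sigma=B_{4\rho}\setminus\bar B_{2\rho}$. By (D) and Poincaré's inequality there is $z=c+\xi\cdot\nabla U+\lambda U$ with

$$\rho^{-\kappa-2}\int_\Sigma|w-z|^2\le C\rho^n. \tag{2.4}$$

The functions $U_j(x)=(1+t_j\lambda)U(x+t_j\xi)+t_jc$ solve the same nonlinear system as $v_j$. For $\zeta_j=v_j-U_j$ we have $\zeta_j/t_j\to w-z$ in $L^2(\Sigma)$.

Test the difference of the two systems with $\chi^q\zeta_j$, where $\chi$ is a standard cutoff between $B_{2\rho}$ and $B_{4\rho}$. For large $j$, Young's inequality gives

$$\int_{B_{2\rho}}d(\nabla v_j,\nabla U_j)\le C\int_\Sigma\bigl(\rho^{-\kappa-2}|\zeta_j|^2+\rho^{-q}|\zeta_j|^q\bigr). \tag{2.5}$$

For $q=2$ the two terms on the right coincide. For $q>2$ the functions $t_j^{-2/q}\zeta_j$ tend to zero in $L^2(\Sigma)$, and their gradients are bounded in $L^q(\Sigma)$. Hence they tend to zero in $L^q(\Sigma)$, and the second term is $o(t_j^2)$.

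Put $y_j=-t_j\xi$ and $m_j=(1+t_j\lambda)\rho^{-\beta}$, so that $\nabla U_j(y_j+\rho x)=m_j\nabla U(x)$. By (2.4) and (2.5),

$$\limsup_j t_j^{-2}\mathcal E\bigl((v_j)_{y_j,\rho,m_j}\bigr)=\limsup_j\frac{1}{t_j^2\rho^nm_j^{q}}\int_{B_\rho(y_j)}d(\nabla v_j,\nabla U_j)\le C\rho^{q\beta}.$$

For large $j$ we have $|y_j|\le1/2$ and $m_j\ge\rho^{-\beta'}$. This is a contradiction if $C\rho^{q\beta}<1/4$. ∎

Now fix $\varepsilon\in(0,\varepsilon_0/2]$ so small that $\mathcal E(v)<\varepsilon$ implies

$$\tfrac12\|\nabla U\|_{L^q(B_1)}\le\|\nabla v\|_{L^q(B_1)}\le2\|\nabla U\|_{L^q(B_1)}. \tag{2.6}$$

Let $0<\delta<1$, let $Pv=-\operatorname{div}F'(\nabla v)$, and let $v\in W^{1,q}(\Omega)$ satisfy $Pv\in L^p$. We call $(y,r,m)$ a *trap* for $v$ if $B_r(y)\subset\Omega$ and

$$m>\frac1\delta,\qquad \mathcal E(v_{y,r,m})<\varepsilon,\qquad r^{1-n/p}m^{1+\theta-q}\,\|\langle\nabla v\rangle^{-\theta}Pv\|_{L^p(B_r(y))}<\delta. \tag{2.7}$$

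**Lemma 2.** *If $\delta$ is sufficiently small, independently of $v$ and $\Omega$, then every trap $(y,r,m)$ for $v$ yields a trap $(y',\rho r,m')$ for $v$ with $m'\ge\rho^{-\beta'}m$ and $\mathcal E(v_{y',\rho r,m'})\le3\varepsilon/4$.*

**Proof.** The function $\tilde v=v_{y,r,m}$ satisfies in $B_1$

$$-\operatorname{div}F_1'(\nabla\tilde v)=\tilde f+\operatorname{div}Q,\qquad \tilde f(x)=rm^{1-q}(Pv)(y+rx),$$

where $|Q|\le Cm^{-1}\langle\nabla\tilde v\rangle^{q-2}$ by (2.2). Since $\langle mZ\rangle\le m\langle Z\rangle$, condition (2.7) gives $\|\langle\nabla\tilde v\rangle^{-\theta}\tilde f\|_{L^p(B_1)}<\delta$. Using (2.6) and $p\ge p_0$, we obtain $\|\tilde f\|_{q'}+\|Q\|_{q'}\le C\delta$.

Let $\bar v$ solve $\operatorname{div}F_1'(\nabla\bar v)=0$ with the boundary values of $\tilde v$. By (1.2), $\|\nabla(\bar v-\tilde v)\|_q^{q-1}\le C\delta$. Thus $\mathcal E(\bar v)\le2\varepsilon$ for small $\delta$. Lemma 1 provides $y_1,m_1$ with $\mathcal E(\bar v_{y_1,\rho,m_1})\le\varepsilon/2$. This rescaling multiplies $L^q$ norms of gradients by at most $\rho^{-n/q}$, so $\mathcal E(\tilde v_{y_1,\rho,m_1})\le3\varepsilon/4$ for small $\delta$.

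Put $y'=y+ry_1$ and $m'=m_1m$. The new ball lies in the old one, and the factor in front of the norm in (2.7) is multiplied by at most $\rho^\sigma<1$. ∎

**Proof of Theorem 3.** Fix $\delta$ as in Lemma 2. One trap $(y_0,r_0,m_0)$ generates a sequence of traps $(y_k,r_k,m_k)$ with

$$r_k=\rho^kr_0,\qquad m_k\ge\rho^{-k\beta'}m_0.$$

By (2.6), the mean of $|\nabla v|^q$ over $B_{r_k}(y_k)$ tends to infinity. Hence *no function of $D_P$ has a trap.*

Let $\mathcal G$ be the set of $f\in L^p$ for which $u_f$ has a trap. By (1.2) and dominated convergence, both $\nabla u_f\in L^q$ and $\langle\nabla u_f\rangle^{-\theta}f\in L^p$ depend continuously on $f$. Therefore $\mathcal G$ is open.

*The lower bound.* Let $f\in\mathcal G$ and take the sequence of traps for $u_f$. For $v\in D_P$ put $e=\|\nabla(v-u_f)\|_q$; this number is positive. Because of the margin $\varepsilon/4$ in Lemma 2, there is $c_1>0$ such that $e\le c_1r_k^{n/q}$, $k\ge1$, implies $\mathcal E(v_{y_k,r_k,m_k})<\varepsilon$. The last inequality of (2.7) must then fail for $v$, so that

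$$J(v)\ge\delta r_k^{n/p-1}m_k^{q-1-\theta}-\|f\|_p\ge c_2r_k^{-\sigma}\qquad(k\ge k_0).$$

Here $c_2>0$ and $k_0\ge1$ do not depend on $v$.

If $e\le c_1r_{k_0}^{n/q}$, the largest $k$ with $e\le c_1r_k^{n/q}$ gives $J(v)\ge ce^{-\sigma q/n}$. If $e>c_1r_{k_0}^{n/q}$, then (1.5) gives $J(v)\ge c>0$. This proves $\inf J>0$, and (1.6) with $\alpha=\sigma q/n$.

*The size of $\mathcal G$.* Let $f\in L^\infty$ and $u=u_f$, and let $y\in\Omega$ be a Lebesgue point of $|\nabla u|^q$. Take $\chi\in C_0^\infty(B_2)$ equal to 1 near $\bar B_1$, and put

$$\varphi=\chi U,\qquad g=-\operatorname{div}F_1'(\nabla\varphi).$$

By (C), $g$ vanishes near $\bar B_1$. It has compact support, and it is bounded because $F_1'$ is locally Lipschitz. For $m\ge1$ and small $r$ define

$$\hat f(x)=f(x)+\frac{m^{q-1}}r\,g\Bigl(\frac{x-y}r\Bigr),\qquad \hat u(x)=u(x)+mr\,\varphi\Bigl(\frac{x-y}r\Bigr).$$

With $W=\nabla(\hat u-u)$ we have $P\hat u-\hat f=-\operatorname{div}Q$, where

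$$Q=F'(\nabla u+W)-F'(\nabla u)-F_1'(W).$$

This field vanishes outside $B_{2r}(y)$. By (B) and (2.2), $|Q|\le C\langle\nabla u\rangle(\langle\nabla u\rangle+|W|)^{q-2}$. The choice of $y$ gives $\|Q\|_{q'}\le Cm^{q-2}r^{n/q'}$, with $C$ independent of $m$ and of small $r$. Applying (1.2) to $\hat u$ and $u_{\hat f}$ and rescaling, we find

$$\|\nabla(u_{\hat f})_{y,r,m}-\nabla U\|_{L^q(B_1)}\le Cm^{-1/(q-1)}.$$

Fix $m$ so large that the first two inequalities of (2.7) hold for $u_{\hat f}$. The third holds for small $r$, since $\hat f=f$ in $B_r(y)$ and its left side is therefore at most $Cr\|f\|_\infty$. Thus $\hat f\in\mathcal G$, and $\mathcal G$ is nonempty. Finally,

$$\|\hat f-f\|_p=m^{q-1}r^{n/p-1}\|g\|_p,$$

which tends to zero with $r$ if $p<n$. In that case $\mathcal G$ is dense. ∎

**3. Examples.** We construct $F_1$ and $U$ satisfying (C) and (D) for any given $n\ge3$, $q\ge2$ and $0<\beta<(n-2)/q$. As in ⁽⁷⁻⁹⁾, we prescribe a homogeneous solution and then fit an integrand to it. Put

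$$\gamma=(q-1)\beta,\qquad s=n-\beta-\gamma>2,\qquad x=r\omega,\quad\omega\in S=\partial B_1.$$

*The solution and its flux.* Let $\Phi:S\to\mathbb R^N$ be smooth, with $\Phi(\omega)\cdot\Phi(\omega')=g(t)$, where $t=\omega\cdot\omega'$ and $g$ is a polynomial. Put $U=r^{1-\beta}\Phi(\omega)$ and

$$X=(1-\beta)\Phi\otimes\omega+\nabla_S\Phi,\qquad Y=-\Delta_S\Phi\otimes\omega+(n-1-\gamma)\nabla_S\Phi.$$

Then $\nabla U=r^{-\beta}X(\omega)$ and $\operatorname{div}(r^{-\gamma}Y(\omega))=0$. The second identity holds across the origin, since $\gamma<n-1$.

Write $h=g'$ and $l=(n-1)th-(1-t^2)h'$. Differentiating $g(\omega\cdot\omega')$ gives

$$-\Delta_S\Phi(\omega)\cdot\Phi(\omega')=l,\qquad (-\Delta_S\Phi(\omega)\otimes\omega)\cdot\nabla_S\Phi(\omega')=(1-t^2)l',$$

$$\nabla_S\Phi(\omega)\cdot(\Phi(\omega')\otimes\omega')=(1-t^2)h,\qquad \nabla_S\Phi(\omega)\cdot\nabla_S\Phi(\omega')=tl+(n-2)(1-t^2)h.$$

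Consequently $Y(\omega)\cdot X(\omega')=k(t)$, where

$$\begin{aligned}k&=stl+(1-t^2)l'+(n-1-\beta)(n-1-\gamma)(1-t^2)h\\&=\bigl[s(n-1)+\beta\gamma(1-t^2)\bigr]h+(n+1-s)t(1-t^2)h'-(1-t^2)^2h''.\end{aligned} \tag{3.1}$$

We need $\Phi$ for which, with some $c>0$,

$$Y(\omega)\cdot X(\omega)=1,\qquad Y(\omega)\cdot X(\omega')\le1-c|\omega-\omega'|^2. \tag{3.2}$$

As a first example take $\Phi=c_0(1,\omega)^{\otimes(M+1)}$ with an integer $M\ge2$. Choose $c_0$ so that $s(n-1)h=((1+t)/2)^M$. Then $k(1)=1$, $h''\ge0$, and $(1-t^2)h'=M(1-t)h$. By (3.1),

$$k(t)\le\Bigl(\frac{1+t}2\Bigr)^M\Bigl(1+\vartheta M\frac{1-t}2\Bigr)\le e^{-(1-\vartheta)M(1-t)/2},\qquad \vartheta=\frac{2(n+1-s)+4\beta\gamma/M}{s(n-1)}.$$

Since $s(n-1)-2(n+1-s)=(n+1)(s-2)>0$, we have $\vartheta<1$ for large $M$. Thus (3.2) can be achieved for every admissible $\beta$.

As a second example take $n=3$ and $\Phi=c_0\,\omega\otimes\omega$, with values in the six-dimensional space of symmetric matrices. Apart from its trace, this is the map of Šverák and Yan ⁽⁸⁾. Normalizing by $2sh=t$, we obtain

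$$1-k(t)=(1-t)\Bigl(1-\frac{(1+\beta)(1+\gamma)}{2s}\,t(1+t)\Bigr).$$

Hence (3.2) holds if

$$2\beta+2\gamma+\beta\gamma<2, \tag{3.3}$$

and this inequality also ensures $s>2$.

In both examples the span of the components of $U$ contains $|x|^{-1-\beta}$ times every quadratic form. Choose coordinates in which a given $\omega$ is the last basis vector $e_n$, and write $u\odot v=u\otimes v+v\otimes u$. For $i,j<n$, the Hessians at $\omega$ of $|x|^{-1-\beta}x_ix_j$ and $|x|^{-1-\beta}x_ix_n$ are $e_i\odot e_j$ and $-\beta\,e_i\odot e_n$. Regarding $\nabla^2U(\omega)$ as a linear map from symmetric matrices to $\mathbb R^N$, we conclude that

$$\nabla^2U(\omega)\ \text{ is injective on }\ \operatorname{span}\{\xi\odot e:\ \xi\in\mathbb R^n,\ e\perp\omega\}. \tag{3.4}$$

From here on, only properties (3.2) and (3.4) of the examples are used.

*Condition* (C). By (3.2), $(Y(\omega)-Y(\omega'))\cdot(X(\omega)-X(\omega'))\ge2c|\omega-\omega'|^2$, so $X$ is an immersion. Also $Y\cdot dX=0$ and $Y\cdot X=1$, so $X$ does not lie in the image of $dX$. If $\lambda X(\omega)=X(\omega')$ with $\lambda>0$, multiplication by $Y(\omega)$ and by $Y(\omega')$ shows that $\lambda=1$ and $\omega=\omega'$. Therefore

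$$K=\{\lambda X(\omega):\lambda>0,\ \omega\in S\}=\nabla U(\mathbb R^n\setminus\{0\})$$

is a cone over a compact smooth submanifold. Its tangent space at $\lambda X(\omega)$ is

$$T_\omega=\{\nabla(\xi\cdot\nabla U)(\omega):\xi\in\mathbb R^n\}.$$

We pass a convex hypersurface through $X(S)$ with normals $Y$. Extensions of this kind appear in ⁽⁹˒¹⁵⁾; here is a direct construction. For small $\eta_0>0$ let

$$\psi_0(Z)=\max_{\omega\in S}\bigl[Y(\omega)\cdot(Z-X(\omega))+\eta_0|Z-X(\omega)|^2\bigr].$$

Then $\psi_0-\eta_0|Z|^2$ is convex and $\psi_0(0)<0$. By (3.2), for $Z=X(\omega')$ the maximum is attained only at $\omega=\omega'$ and is nondegenerate. By the implicit function theorem $\psi_0$ is smooth near $X(S)$, with $\psi_0(X)=0$ and $\psi_0'(X)=Y$.

Let $\psi_1$ be a mollification of $\psi_0$. Let $\chi$ be a cutoff equal to 1 near $X(S)$ and supported where $\psi_0$ is smooth. For a small radius of mollification, $\psi=\psi_1+\chi(\psi_0-\psi_1)$ is smooth, agrees with $\psi_0$ near $X(S)$, and satisfies $\psi''\ge\eta_0I$ and $\psi(0)<0$.

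Let $\Gamma$ be the Minkowski functional of $\{\psi\le0\}$, and put $F_0=\Gamma^q/q$. The boundary of this convex body is smooth and positively curved. Hence $F_0$ is smooth, with positive definite Hessian, away from zero. Moreover $F_0(X)=1/q$ and $F_0'(X)=Y$. So $F_0'(\nabla U)=r^{-\gamma}Y$, and (C) holds for $F_0$.

To obtain (D), we increase the Hessian along $K$ without changing the radial flux of the linearized system. Let $\Pi_\omega$ be the orthogonal projection in $\mathbb M$ with kernel

$$T_\omega+\mathbb R^N\otimes\omega.$$

By (3.4) this sum is direct, so $\Pi_\omega$ depends smoothly on $\omega$. Note that

$$(\Pi_\omega Z)\,\omega=0\qquad\text{for all }Z\in\mathbb M. \tag{3.5}$$

In a conical neighbourhood of $K$, let $\lambda X(\omega)$ be the point of $K$ nearest to $Z$, and put

$$R(Z)=\lambda^{q-1}\Pi_\omega(Z-\lambda X(\omega)).$$

Multiplying by a cutoff in $Z/|Z|$, we extend $R$ to a map homogeneous of degree $q$ and smooth away from zero. It vanishes on $K$, and $R'(X(\omega))=\Pi_\omega$. For $0<\mu\le1$ define

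$$F_1=F_0+\eta\Bigl(\sqrt{\mu^2F_0^2+|R|^2}-\mu F_0\Bigr).$$

The square root is the Euclidean norm of the map $(\mu F_0,R)$, and the norm is convex and 1-Lipschitz. Hence on $|Z|=1$ the Hessian of the bracket is bounded below independently of $\mu$. Fix $\eta>0$ so small that $F_1''\ge\frac12F_0''$ for all $\mu$.

On $K$ we have $F_1'=F_0'$, so (C) holds for $F_1$ as well. The linearized coefficients are now

$$A(x)=r^{-\kappa}\bigl(F_0''(X(\omega))+\Lambda\Pi_\omega\bigr),\qquad\Lambda=q\eta/\mu, \tag{3.6}$$

where $\Lambda$ may be taken arbitrarily large.

**Lemma 3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that all $w\in W^{1,2}(S;\mathbb R^N)$ satisfy*

$$\min_{z\in\mathcal Z}\|w-z\|_{L^2(S)}\le\varepsilon\|\nabla_Sw\|_{L^2(S)}+C_\varepsilon\|\Pi\nabla_Sw\|_{L^2(S)}. \tag{3.7}$$

**Proof.** Otherwise there are $w_j$ with mean zero, at distance 1 from $\mathcal Z$, such that $\|\nabla_Sw_j\|\le1/\varepsilon$ and $\Pi\nabla_Sw_j\to0$. By Rellich's theorem they have a limit point $w\notin\mathcal Z|_S$ with $\Pi\nabla_Sw=0$.

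Take local coordinates on $S$, with derivatives $\partial_i$ and tangent vectors $e_i=\partial_i\omega$, $i<n$. By the definition of $\Pi$ and by (3.4), there is a unique $\xi\in L^2(S;\mathbb R^n)$ with

$$\partial_iw=\nabla^2U(\omega)[\xi,e_i]=(\partial_i\nabla U)\,\xi.$$

Equating mixed derivatives of $w$ in the sense of distributions, we get $\nabla^2U[\partial_j\xi,e_i]=\nabla^2U[\partial_i\xi,e_j]$. The map in (3.4) has a smooth left inverse, so

$$\partial_j\xi\odot e_i=\partial_i\xi\odot e_j.$$

Since $n-1\ge2$, expansion in the basis $e_1,\dots,e_{n-1},\omega$ gives $\partial_i\xi=\lambda e_i$ with a single distribution $\lambda$. Equating mixed derivatives of $\xi$ gives $(\partial_j\lambda)e_i=(\partial_i\lambda)e_j$, so $\lambda$ is constant. Thus $\xi=\xi_0+\lambda\omega$ on $S$.

By homogeneity, $\nabla^2U[\omega,e_i]=-\beta\,\partial_iU$. Hence $w-\xi_0\cdot\nabla U+\lambda\beta U$ is constant on $S$, which is a contradiction. ∎

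*Condition* (D). We derive a differential inequality of the kind used by Toupin ⁽¹⁶⁾ for Saint-Venant's principle. The elements of $\mathcal Z$ solve $\operatorname{div}A\nabla z=0$, because

$$A\nabla U=(q-1)r^{-\gamma}Y,\qquad A\nabla(\xi\cdot\nabla U)=\xi\cdot\nabla(r^{-\gamma}Y),$$

and $r^{-\gamma}Y\in W^{1,1}_{\rm loc}(\mathbb R^n)$.

Let $w\in\mathcal H$ be any solution. It is smooth in $B_1\setminus\{0\}$. If $\zeta\in\mathcal H$ is also smooth there, then

$$\int_{B_r}A\nabla w\cdot\nabla\zeta=\int_{\partial B_r}(A\nabla w)\omega\cdot\zeta,\qquad 0<r<1. \tag{3.8}$$

To check this, integrate by parts in $B_r\setminus B_t$. The total flux of $A\nabla w$ through $\partial B_t$ is zero, so there we may subtract from $\zeta$ its mean. By Poincaré's inequality the inner boundary term is at most $Ct^{1-\kappa}\int_{\partial B_t}(|\nabla w|^2+|\nabla\zeta|^2)$. Since $w,\zeta\in\mathcal H$, this tends to zero along a sequence $t\to0$.

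Let $z_r$ attain the minimum in (2.1), and put $w_r=w-z_r$. Modulo constants, (2.1) is a nondegenerate quadratic problem in finitely many variables. Therefore $E$ is continuous on $(0,1]$ and differentiable on $(0,1)$, and (3.6) gives

$$E'(r)=\int_{\partial B_r}A\nabla w_r\cdot\nabla w_r\ge r^{-\kappa}\bigl(c\|\nabla w_r\|^2+\Lambda\|\Pi\nabla w_r\|^2\bigr).$$

Here and below the norms are those of $L^2(\partial B_r)$, and the constants do not depend on $\Lambda$.

The function $w_r$ is a solution, and it is orthogonal to $\mathcal Z$ in the energy product on $B_r$. By (3.8),

$$E(r)=\int_{\partial B_r}(A\nabla w_r)\omega\cdot(w_r-z)\qquad\text{for every }z\in\mathcal Z.$$

By (3.5), the term containing $\Lambda$ does not contribute to $(A\nabla w_r)\omega$. The space $\mathcal Z$ is invariant under dilations, so (3.7) can be rescaled to $\partial B_r$. This gives

$$E(r)\le Cr^{1-\kappa}\|\nabla w_r\|\bigl(\varepsilon\|\nabla w_r\|+C_\varepsilon\|\Pi\nabla w_r\|\bigr)\le C\bigl(\varepsilon+C_\varepsilon\Lambda^{-1/2}\bigr)\,rE'(r).$$

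Choose first $\varepsilon$ and then $\Lambda$ so that the last coefficient is at most $1/n$. Then $r^{-n}E(r)$ is nondecreasing, which proves (D).

*Choice of the exponent.* If $p>p_*$, then by (1.4) inequality (2.3) holds for $\beta$ close to $(n-2)/q$. The first example and Theorem 3 now prove Theorem 2b), and with it assertions 1)–3) of Theorem 1.

For $n=3$, $p=2$, $\theta=0$, inequality (2.3) reads $\gamma>1/2$. At $\gamma=1/2$, condition (3.3) becomes $\beta<2/5$, that is, $q>9/4$. For these $q$ we take $\gamma$ slightly larger than $1/2$ and use the second example, in which $N=6$. This completes the proofs.
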